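# The extremal index and tail dependence of Max-ARMA and ARMA processes with arbitrary innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Arcy and Tawn (2024) calculated the extremal index and the lagged tail dependence coefficients of a Max-ARMA$(p,q)$ process with Fréchet innovations. We remove the distributional assumption, asking only that the innovations are non-negative and unbounded and that the process exists. We give a necessary and sufficient condition for the extremal index to exist. Whenever the extremal index, or a single tail dependence coefficient, exists, it is given by the Fréchet formula with every coefficient raised to the moment index of the innovations, with a limiting interpretation in the boundary cases. The same formulae hold when the maximum in the recursion is replaced by any $L_r$-norm, and so for ordinary ARMA processes with non-negative parameters, provided that the impulse response has a single largest value. If the impulse response is also non-lattice, then an extremal index strictly between zero and one occurs if and only if the innovation tail is regularly varying with negative index.

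*Keywords: extremal index, Max-ARMA process, linear process, tail dependence, regular variation, Mercerian theorem.*

## 1 Introduction

River flows and similar series rise quickly after a shock and then recede. The max-autoregressive moving average (Max-ARMA) process of Davis and Resnick (1989) describes this behaviour with a few parameters. Two summaries of its extreme episodes are of practical interest. The extremal index $\theta$ measures how strongly exceedances of a high level cluster, and the coefficient $\chi_\kappa$ measures the chance that an exceedance recurs $\kappa$ steps later.

Let $\gamma_j$ be the response of the process, after $j$ steps, to a unit innovation. For Fréchet innovations with shape parameter one, Propositions 2 and 3 of D'Arcy and Tawn (2024) state that $\theta=\theta^{(1)}$ and $\chi_\kappa=\chi^{(1)}_\kappa$, where

$$
\theta^{(s)}=\frac{\max_j\gamma_j^s}{\sum_{j\ge0}\gamma_j^s},\qquad
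\chi_\kappa^{(s)}=\frac{\sum_{j\ge0}\min\{\gamma_j,\gamma_{j+\kappa}\}^s}{\sum_{j\ge0}\gamma_j^s}. \tag{1.1}
$$

They use these expressions to fit the model to the River Thames. They also ask for a model with asymptotic dependence at some lags and asymptotic independence at others, and suggest trying lighter-tailed innovations or an $L_r$-norm in place of the maximum.

Expressions (1.1) are known to apply when the innovation tail is regularly varying with index $-s$. See Hsing (1986) and Chernick et al. (1991) for moving maxima, and Davis and Resnick (1985) and Davis and Mikosch (2009) for linear processes. Alpuim (1989) and Ferreira and Ferreira (2013) treat the Max-ARMA$(1,0)$ process in each of the three domains of attraction. Rootzén (1986), Davis and Resnick (1988) and Klüppelberg and Lindner (2005) treat linear processes for particular classes of lighter tails. Each of these analyses starts from a regularity assumption on the tail. In the converse direction, the closest work we know is Jacobsen et al. (2009), who determine when regular variation of a weighted sum implies regular variation of its terms.

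We assume no regularity of the tail of either the innovations or the process. We show that (1.1) gives the only possible values of the two measures, and we characterise the innovation laws for which a Max-ARMA process has an extremal index. Apart from lattice coefficients and ties for the largest coefficient, $0<\theta<1$ holds exactly when the innovations are regularly varying with negative index, whichever norm is used. These are Mercerian theorems in the sense of Bingham et al. (1987, Chapter 5), and we have not found them in the literature. The main difficulty arises for finite $r$, where many moderately large innovations can combine to produce an exceedance. We prove that this mechanism cannot sustain clustering at all high levels (Lemma 2).

Section 2 sets out the model. Section 3 states the results, and Section 4 gives examples showing the role of the assumptions. The proofs are collected in Section 5, and Section 6 discusses what remains open.

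## 2 Model definition and assumptions

For $1\le r\le\infty$, consider

$$
X_t=\big\|(\alpha_1X_{t-1},\dots,\alpha_pX_{t-p},\beta_0Z_t,\dots,\beta_qZ_{t-q})\big\|_r,\qquad t\in\mathbb Z. \tag{2.1}
$$

The parameters are non-negative, with $p\ge1$, $\alpha_p>0$, $\beta_0=1$ and $\|(\alpha_1,\dots,\alpha_p)\|_r<1$. Taking $r=\infty$ gives the Max-ARMA$(p,q)$ process, and $r=1$ gives the ARMA$(p,q)$ process. The $Z_t$ are independent copies of a variable $Z\ge0$ with distribution function $F$ and tail $\bar F=1-F$. Throughout, we assume only that

$$
\bar F(u)>0\ \text{ for all }u,\qquad \mathbb E\log^+Z<\infty .
$$

Define $\gamma_j=0$ for $j<0$ and $\gamma_j=\|(\alpha_1\gamma_{j-1},\dots,\alpha_p\gamma_{j-p},\beta_j)\|_r$ for $j\ge0$, where $\beta_j=0$ for $j>q$. Fix $\lambda\in(0,1)$ with $\|(\alpha_i\lambda^{-i})_{i\le p}\|_r\le1$. By induction,

$$
\gamma_j=O(\lambda^j),\qquad \gamma_{kp}\ge\alpha_p^k. \tag{2.2}
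$$

We study the stationary solution $X_t=\|(\gamma_jZ_{t-j})_{j\ge0}\|_r$ of (2.1). By (2.2) and the Borel–Cantelli lemmas, the logarithmic moment condition is necessary and sufficient for this solution to be finite.

Put $c_j=\gamma_j/\max_i\gamma_i$, and let

$$
m=\#\{j:c_j=1\},\qquad b=\max\{c_j:c_j<1\}\in(0,1).
$$

When $r=\infty$, $m$ is the number of $\beta_j$ equal to $\max\{\beta_0,\dots,\beta_q\}$.

Let $\mathbb G$ be the closed multiplicative subgroup of $(0,\infty)$ generated by the non-zero $c_j$. The model is *non-lattice* if $\mathbb G=(0,\infty)$. This holds, for instance, if two of the numbers $\log\gamma_j$ have an irrational ratio. Otherwise $\mathbb G=e^{h\mathbb Z}$ for some $h>0$. The model is *aperiodic* if $\gcd\{i:\alpha_i>0\}=1$, which holds whenever $\alpha_1>0$.

The innovations enter our results through their moment index and their integrated tail,

$$
\rho=\sup\{s\ge0:\mathbb EZ^s<\infty\}\in[0,\infty],\qquad
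L(u)=\mathbb E\log^+(Z/u)=\int_u^\infty\bar F(z)\,\frac{dz}{z}.
$$

The tail is *regularly varying* with index $-s$ if $\bar F(zu)/\bar F(u)\to z^{-s}$ as $u\to\infty$ for all $z>0$. A positive non-increasing function $f$ is *dominatedly varying*, written $f\in\mathcal D$, if $f(u)=O(f(2u))$ as $u\to\infty$.

We extend (1.1) by continuity, setting

$$
\theta^{(0)}=0,\qquad\theta^{(\infty)}=1/m,\qquad \chi_\kappa^{(\infty)}=\#\{j:c_j=c_{j+\kappa}=1\}/m .
$$

The map $s\mapsto\theta^{(s)}$ is then an increasing bijection from $[0,\infty]$ to $[0,1/m]$.

## 3 Characterising the extremal measures

### 3.1 Extremal index

Write $H(u)=\Pr(X_0>u)$ and $M_n=\max\{X_1,\dots,X_n\}$. We say that the process has extremal index $\theta\in[0,1]$ if, for every $\tau>0$,

$$
\Pr(M_n\le u)\to e^{-\theta\tau}\quad\text{as }u\to\infty,\qquad\text{where } n=\lfloor\tau/H(u)\rfloor. \tag{3.1}
$$

Leadbetter et al. (1983) use levels $u_n(\tau)$ with $nH(u_n(\tau))\to\tau$. When such levels exist, the two definitions agree, because $\Pr(M_n\le u)$ is monotone in $n$ and in $u$. Definition (3.1) also covers laws for which they do not exist.

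Our first result is a complete classification for the Max-ARMA process.

**Proposition 1.** *Let $r=\infty$. The extremal index exists if and only if one of the following holds as $u\to\infty$:*

1. *$\bar F(u)/L(u)\to0$;*
2. *for some $s\in(0,\infty)$, $\bar F(zu)/\bar F(u)\to z^{-s}$ for every $z\in\mathbb G$;*
3. *$\bar F(u/b)/\bar F(u)\to0$.*

*In these three cases $\rho=0$, $\rho=s$ and $\rho=\infty$ respectively, and in each case $\theta=\theta^{(\rho)}$.*

In particular, a non-lattice Max-ARMA process has $0<\theta<1/m$ exactly when $\bar F$ is regularly varying with negative index. The next result carries this conclusion over to every other norm.

**Proposition 2.** *Let $1\le r<\infty$ and $m=1$.*

*(a) If the extremal index exists, then $\theta=\theta^{(\rho)}$.*

*(b) The extremal index exists and is zero if and only if $\bar F(u)/L(u)\to0$.*

*(c) In a non-lattice model, the extremal index exists and lies in $(0,1)$ if and only if $\bar F$ is regularly varying with negative index.*

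### 3.2 Extremal dependence at a fixed lag

For $\kappa\ge1$, let $\chi_\kappa(u)=\Pr(X_\kappa>u\mid X_0>u)$, and let $\chi_\kappa$ be its limit as $u\to\infty$, when this exists. We first decide when asymptotic dependence is present, without assuming that any limit exists.

**Proposition 3.** *Let $1\le r\le\infty$ and $m=1$, and let the model be aperiodic. The following are equivalent:*

1. *$\liminf_{u\to\infty}\chi_\kappa(u)>0$ for some $\kappa\ge1$;*
2. *$\liminf_{u\to\infty}\chi_\kappa(u)>0$ for every $\kappa\ge1$;*
3. *$L\in\mathcal D$.*

We next identify the limit. Part (a) needs convergence at only one lag. Part (b) is known and is included to complete the equivalence.

**Proposition 4.** *Let $1\le r\le\infty$, and suppose that $m=1$ if $r<\infty$.*

*(a) Suppose that $\chi_\kappa$ exists for a given $\kappa\ge1$. If $0<\rho\le\infty$, then $\chi_\kappa=\chi_\kappa^{(\rho)}$. If $\rho=0$ and the model is aperiodic, then $\chi_\kappa=1$.*

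*(b) If $\bar F$ is regularly varying with negative index, then $\chi_\kappa$ exists for every $\kappa$.*

*(c) Let the model be non-lattice, with $m=1$ and $\alpha_1>0$. Then every $\chi_\kappa$ exists, with $0<\chi_1<1$, if and only if $\bar F$ is regularly varying with negative index.*

**Remark 1.** Under the conditions of Proposition 4(c), three properties are therefore equivalent: the existence of an extremal index in $(0,1)$; the existence of all $\chi_\kappa$, with $\chi_1\in(0,1)$; and regular variation of $\bar F$ with negative index.

**Remark 2.** Fréchet innovations with shape parameter one have $\rho=1$, so Propositions 1 and 4 contain the two formulae of D'Arcy and Tawn (2024). When $r=\infty$, the numbers $\gamma_j^\rho$ are the responses of the Max-ARMA process with parameters $\alpha_i^\rho$ and $\beta_j^\rho$. Hence no innovation law with $0<\rho<\infty$ produces values of $\theta$ and $\chi_\kappa$ that their Fréchet model of the same order cannot already attain.

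## 4 Illustrative examples

**Example 1 (Fréchet margins without an extremal index).** This example uses the log-periodic perturbation of Jacobsen et al. (2009). Let $\beta=(\sqrt5-1)/2$, $\omega=\pi/\log(1/\beta)$ and

$$
F(z)=\exp\Big\{-\frac{1+0.1\cos(\omega\log z)}{2z}\Big\},\qquad z>0.
$$

This is a distribution function because $0.1\sqrt{1+\omega^2}<1$. Take the Max-ARMA$(1,1)$ process with $\alpha_1=\beta^2$ and $\beta_1=\beta$. Then $\gamma_j=\beta^{2j-1}$ for $j\ge1$, and these terms sum to one. Dividing $z$ by any of them changes the sign of the cosine. Therefore $\Pr(X_0\le u)=\prod_jF(u/\gamma_j)=e^{-1/u}$ exactly. However, $\bar F(u/\beta)/\bar F(u)$ oscillates and $\rho=1$, so by Proposition 1 there is no extremal index.

**Example 2 (lattice coefficients).** With the same $F$, take the Max-ARMA$(1,0)$ process with $\alpha_1=\beta^2$. Condition 2 of Proposition 1 holds with $s=1$. Thus $\theta=1-\beta^2$, although $\bar F$ is not regularly varying.

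**Example 3 (a tie for the largest coefficient).** Take the Max-ARMA$(1,2)$ process with $\alpha_1=1/2$, $(\beta_0,\beta_1,\beta_2)=(1,3/4,1)$ and exponential innovations. This model is non-lattice and aperiodic, but $m=2$. Proposition 1 gives $\theta=1/2$. Lemma 1 below gives $\chi_2=1/2$ and $\chi_\kappa=0$ for all other $\kappa\ge1$. So Proposition 3 fails without the condition $m=1$.

**Example 4 (bounded innovations).** Chernick (1981) shows that $X_t=X_{t-1}/k+Z_t$, with $Z_t$ uniform on $\{0,1/k,\dots,(k-1)/k\}$ and $k\ge2$, has $\theta=1-1/k$. Here $\rho=\infty$ and $m=1$, so Proposition 2 fails for bounded innovations.

## 5 Proofs

If $r<\infty$, then $\{X_t^r\}$ satisfies (2.1) with the $L_1$-norm, innovations $Z_t^r$ and responses $\gamma_j^r$. The moment index becomes $\rho/r$, and all our hypotheses and conclusions are preserved. We may therefore assume that $r\in\{1,\infty\}$. We also divide $X_t$ by $\max_j\gamma_j$, so that $X_t=\sum_jc_jZ_{t-j}$ or $X_t=\max_jc_jZ_{t-j}$.

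Limits are taken as $u\to\infty$ unless stated otherwise. The letter $C$ denotes a positive constant that may change from line to line. We write $f_1\asymp f_2$ if $f_1/f_2$ is eventually bounded away from zero and infinity.

### 5.1 Preliminary bounds

Put $K(u)=\bar F(u)+L(u)=\mathbb E[1+\log(Z/u);Z>u]$, which tends to zero. For a non-negative sequence $w=(w_j)$ that decays at least geometrically, put

$$
G_w(u)=\sum_j\bar F(u/w_j)=\mathbb E\,\#\{j:w_jZ>u\},
$$

omitting terms with $w_j=0$. Write $G$ for $G_w$ when $w_j=c_j$, and $G_\kappa$ when $w_j=c_{j,\kappa}:=\min\{c_j,c_{j+\kappa}\}$. Let $H_\kappa(u)=\Pr(X_0>u,X_\kappa>u)$.

If all $w_j\le w_*$, the count above vanishes unless $w_*Z>u$, and is then at most $C\{1+\log(w_*Z/u)\}$. For $w=c$ and $Z>u$, it is at least $C^{-1}\{1+\log(Z/u)\}$, by (2.2) and $\max_jc_j=1$. Hence, for all $u>0$,

$$
C^{-1}K(u)\le G(u)\le CK(u),\qquad G_w(u)\le CK(u/w_*). \tag{5.1}
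$$

**Lemma 1.** *Fix $\varepsilon\in(0,1)$, and put $u'=(1-\varepsilon)u$ and $R(u)=4H(\varepsilon u/4)^2$. For large $u$, uniformly in $n$,*

$$
\begin{aligned}
(1-o(1))\,G(u)&\le H(u)\le G(u')+R(u),\\
(1-o(1))\,G_\kappa(u)&\le H_\kappa(u)\le G_\kappa(u')+R(u),\\
F(u')^n-nR(u)-o(1)&\le\Pr(M_n\le u)\le F(u)^n .
\end{aligned}
$$

*If $r=\infty$, these bounds also hold with $u'=u$ and $R=G^2$. For either norm, $H(u)\le CG(u/C)$. If one of $H,G,K,L$ belongs to $\mathcal D$, then all do, and then $H\asymp G\asymp K$ and $R=o(H)$.*

*Proof.* The lower bounds on $H$ and $H_\kappa$ follow from $\Pr(\max_jw_jZ_{-j}>u)\ge1-e^{-G_w(u)}$. The upper bound on $\Pr(M_n\le u)$ holds because $X_t\ge Z_{t-j}$ when $c_j=1$.

Let $X_t^*=\max_jc_jZ_{t-j}$ and $\bar c_k=\sup_{j\ge k}c_j$. Then

$$
\max_{1\le t\le n}X_t^*\le\max\Big\{Z_1,\dots,Z_n,\ \max_{k\ge1}\bar c_kZ_{1-k}\Big\}.
$$

Therefore $\Pr(\max_{t\le n}X_t^*\le u)\ge F(u)^n-G_{\bar c}(u)=F(u)^n-o(1)$.

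If $r=\infty$, then $X_t=X_t^*$ and $H\le G$. Also $H_\kappa\le G_\kappa+G^2$, according to whether the two exceedances are caused by the same innovation or by different ones. Since $H\sim G$, both versions of the displayed bounds follow.

If $r=1$, we use the argument of Hoffmann-Jørgensen (1974). For $\kappa\ge0$, write $S=X_0+X_\kappa=\sum_{j\ge-\kappa}\xi_j$, with independent terms $\xi_j=(c_j+c_{j+\kappa})Z_{-j}$. Suppose that $S-\max_j\xi_j>\varepsilon u$. Then the partial sums pass $\varepsilon u/2$, and the terms after the first passage sum to more than $\varepsilon u/2$. Conditioning on the time of first passage gives

$$
\Pr(S-\max_j\xi_j>\varepsilon u)\le\Pr(S>\varepsilon u/2)^2\le R(u).
$$

Outside this event, a single index $j$ satisfies both $X_0\le c_jZ_{-j}+\varepsilon u$ and $X_\kappa\le c_{j+\kappa}Z_{-j}+\varepsilon u$. This gives the upper bound on $H_\kappa$. Taking $\kappa=0$ gives $\Pr(X_t>X_t^*+\varepsilon u)\le R(u)$, which yields the other two bounds.

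For either norm, $X_0\le(\sum_jc_j^{1/2})\max_jc_j^{1/2}Z_{-j}$, so $H(u)\le CG(u/C)$ by (5.1). The last assertion follows from this inequality, the lower bound on $H$, (5.1) and $C^{-1}K(2u)\le L(u)\le K(u)$. ∎

We also record a standard consequence of condition 2 of Proposition 1. Since $b\in\mathbb G$, that condition gives $\bar F(u/b)\le b^{s/2}\bar F(u)$ for large $u$. By iteration, $\bar F(u/w)\le Cw^{s/2}\bar F(u)$ for all $0<w\le1$. Dominated convergence then gives

$$
G(u)/\bar F(u)\to\sum_jc_j^s,\qquad G_\kappa(u)/\bar F(u)\to\sum_jc_{j,\kappa}^s. \tag{5.2}
$$

### 5.2 Clustering implies dominated variation

For $r=1$, the bounds of Lemma 1 are useful when $R=o(H)$. The following lemma shows that clustering itself guarantees this.

**Lemma 2.** *Let $r=1$ and $m=1$. Suppose that the process has an extremal index $\theta<1$, or that $\liminf\chi_\kappa(u)>0$ for some $\kappa\ge1$. Then $H\in\mathcal D$.*

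*Proof.* For $t\ge1$, split $X_t=N_t+O_t$ into the contributions of new and old innovations:

$$
N_t=\sum_{j=0}^{t-1}c_jZ_{t-j},\qquad O_t=\sum_{j\ge0}c_{j+t}Z_{-j}.
$$

The $N_t$ are independent of $X_0$, and $N_t\le X_t$. Define

$$
\mathcal E_t(u)=\{N_t\le u<\min(X_0,X_t)\},\qquad\mathcal E(u)=\bigcup_{t\ge1}\mathcal E_t(u).
$$

**Step 1: a common consequence of the two hypotheses.** We claim that there are $\delta>0$ and $u_0>0$ such that

$$
\Pr(\mathcal E(u))\ge\delta H(u),\qquad u\ge u_0. \tag{5.3}
$$

Since $\Pr(X_0>u,N_t>u)\le H(u)^2$, we have $H_\kappa\le\Pr(\mathcal E)+H^2$. This proves the claim under the second hypothesis.

Under the first, decompose according to the last exceedance, as in O'Brien (1987):

$$
\Pr(M_n>u)\ge n\Pr(X_0>u,M_n\le u)\ge n\{H(u)-nH(u)^2-\Pr(\mathcal E(u))\}.
$$

With $n$ as in (3.1), the left side tends to $1-e^{-\theta\tau}\le\theta\tau$. Hence $\liminf\Pr(\mathcal E(u))/H(u)\ge1-\theta-\tau$, which is positive for small $\tau$.

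**Step 2: reduction to finitely many lags.** Fix $\varepsilon\in(0,1/2)$ so small that

$$
z:=(1-\varepsilon)^2/b>1,\qquad d:=\frac{1+b}{2(1-\varepsilon)}<1 .
$$

Let $V=\max\{X_0,\dots,X_{1-p-q}\}$. If we set $O_t=X_t$ for $t\le0$, then $O_t$ obeys the ARMA recursion with all innovations after time zero removed. Since $c_0Z_i\le X_i$, induction gives $O_t\le C_0\lambda^tV$ for $t\ge1$.

Put $\eta_t=C_0\lambda^t/\alpha_p$, and choose $T\ge p$ such that $\eta_t\le1/2$ for $t>T$. On $\mathcal E_t(u)\cap\{V\le u/\alpha_p\}$ we have $X_0>u$ and $(1-\eta_t)u<N_t\le u$. Also $H(u/\alpha_p)\le H_p(u)$, because $X_p\ge\alpha_pX_0$. It follows that

$$
\Pr(\mathcal E(u))\le\sum_{t=1}^TH_t(u)+(p+q)H_p(u)+H(u)\zeta(u),
$$

where $\zeta(u)=\sum_{t>T}\Pr\{(1-\eta_t)u<N_t\le u\}$. By Fubini's theorem,

$$
\int_{(1-\varepsilon)v}^{v}\zeta(u)\,\frac{du}u\le H(v/4)\sum_{t>T}\log\frac1{1-\eta_t}\to0\qquad\text{as }v\to\infty .
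$$

So for every large $v$ there is a $u\in[(1-\varepsilon)v,v]$ with $\zeta(u)\le\delta/2$. Applying (5.3) at this $u$ and using monotonicity, we obtain

$$
H(v)\le C\sum_{t=1}^TH_t((1-\varepsilon)v)\qquad\text{for all large }v. \tag{5.4}
$$

**Step 3: either $H\in\mathcal D$ or all moments are finite.** Since $m=1$, we have $c_{j,t}\le b$ for $t\ge1$. Thus $G_t(u)\le CK(u/b)\le CH(u/b)$ for large $u$. Choose an integer $\nu$ with $z^{-\nu}\le\varepsilon(1-\varepsilon)/4$, and put $x_k=H(z^k)$. By (5.4) and Lemma 1, there are $B\ge1$ and $k_0$ such that

$$
x_i\le\tfrac12B\,(x_{i+1}+x_{i-\nu}^2),\qquad i\ge k_0 .
$$

For such $i$, the inequality $x_{i-\nu}^2\le x_i/B$ implies $x_{i+1}\ge x_i/B$.

Suppose that $x_{k-\nu}^2\le B^{-\nu-1}x_k$ for some $k\ge k_0$. Then $x_k\le B^{-\nu-1}$. We show by induction that $x_{i+1}\ge x_i/B$ for all $i\ge k$. If $k\le i\le k+\nu$, the earlier steps give $x_i\ge B^{-\nu}x_k$, so

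$$
x_{i-\nu}^2\le x_{k-\nu}^2\le B^{-\nu-1}x_k\le x_i/B .
$$

If $i>k+\nu$, they give $x_{i-\nu}\le B^\nu x_i$, so $x_{i-\nu}^2\le x_kB^\nu x_i\le x_i/B$. This completes the induction, and $H\in\mathcal D$ follows.

If there is no such $k$, then $x_k/x_{k-\nu}\le B^{\nu+1}x_{k-\nu}\to0$, so $X_0$ and $Z$ have finite moments of all orders. The remaining steps show that this case is impossible.

**Step 4: all exponential moments are then finite.** Let

$$
W=\sum_{j\ge-T}w_jZ_{-j},\qquad w_j=\max_{1\le t\le T}\frac{c_j+c_{j+t}}{2(1-\varepsilon)}.
$$

The $w_j$ are summable and at most $d<1$. For $t\le T$ we have $\min(X_0,X_t)\le(1-\varepsilon)W$. By (5.4), and because $W$ is unbounded, there is $C_1\ge1$ with

$$
\bar F(v)\le C_1\Pr(W>v)\qquad\text{for all }v\ge0. \tag{5.5}
$$

Put $\mu_n=\mathbb EZ^n/n!$. By (5.5) and the multinomial theorem,

$$
\mu_n\le C_1\sum_{|\mathbf k|=n}\prod_jw_j^{k_j}\mu_{k_j},
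$$

where the sum is over sequences $\mathbf k$ of non-negative integers with total $n$.

Let $\sigma_n=\sum_{|\mathbf k|=n}\prod_jw_j^{k_j}$. Since $\sum_n\sigma_n=\prod_j(1-w_j)^{-1}<\infty$, there is $n_0\ge1$ such that $C_1\sigma_n\le1/2$ for $n\ge n_0$. Choose $Q$ with $\mu_k\le Q^k$ for $k<n_0$. If $n\ge n_0$ and $\mu_k\le Q^k$ for all $k<n$, then $\mu_n\le\frac12\max\{\mu_n,Q^n\}$. As $\mu_n$ is finite, $\mu_n\le Q^n$. Hence $\Lambda(s)=\log\mathbb Ee^{sZ}$ is finite for $0\le s<1/Q$.

By (5.5), the convexity of $\Lambda$ and $\Lambda(0)=0$,

$$
\Lambda(s)\le\log C_1+\sum_j\Lambda(w_js)\le\log C_1+d^{-1}\Big(\sum_jw_j\Big)\Lambda(ds),\qquad s\ge0 .
$$

Iterating this inequality shows that $\Lambda$ is finite on $[0,\infty)$ and grows at most polynomially. So does $s\Lambda'(s)$, which is at most $\Lambda(2s)$.

**Step 5: the innovations must then be bounded.** We compare the exponential tiltings of the innovations by $X_0$ and by $X_t$. The comparison uses their Hellinger affinity, which factorises as in Kakutani (1948).

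Put $Y_t=(X_0+X_t)/2$. Since $\min(X_0,X_t)-N_t\le O_t$,

$$
\int_0^\infty se^{su}\mathbf 1_{\mathcal E_t(u)}\,du=\big(e^{s\min(X_0,X_t)}-e^{sN_t}\big)^+\le e^{sY_t}\min\{1,sO_t\}.
$$

Multiply (5.3) by $se^{su}$ and integrate over $u\ge u_0$. Because $X_0$ is unbounded, $e^{su_0}\le\frac12\mathbb Ee^{sX_0}$ for large $s$. For such $s$ we get

$$
\frac\delta2\,\mathbb Ee^{sX_0}\le\sum_{t\ge1}\mathbb E\big[e^{sY_t}\min\{1,sO_t\}\big]. \tag{5.6}
$$

By independence,

$$
-2\log\frac{\mathbb Ee^{sY_t}}{\mathbb Ee^{sX_0}}=\sum_{j\in\mathbb Z}\Big\{\Lambda(c_js)+\Lambda(c_{j+t}s)-2\Lambda\Big(\frac{c_j+c_{j+t}}2s\Big)\Big\}.
$$

Each term is non-negative by convexity. For the index with $c_j=1$ we have $c_{j+t}\le b$. Since $x\mapsto\Lambda(x)-2\Lambda((s+x)/2)$ is non-increasing on $[0,s]$, that term is at least

$$
\Delta(s):=\Lambda(s)+\Lambda(bs)-2\Lambda\big((1+b)s/2\big).
$$

Independence also gives

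$$
\frac{\mathbb E[e^{sY_t}O_t]}{\mathbb Ee^{sY_t}}=\sum_{j\ge0}c_{j+t}\,\Lambda'\Big(\frac{c_j+c_{j+t}}2s\Big)\le C\lambda^t\Lambda'(s).
$$

Substituting in (5.6) and using the polynomial bound from Step 4, we find for large $s$ that

$$
\frac\delta2\le e^{-\Delta(s)/2}\sum_{t\ge1}\min\{1,C\lambda^ts\Lambda'(s)\}\le Ce^{-\Delta(s)/2}\log s .
$$

Thus $\Delta(s)=O(\log\log s)$, and so $\int_1^\infty\Delta(s)s^{-2}\,ds<\infty$.

On the other hand, $\Delta(s)=\int_{bs}^s\Lambda''(x)\min\{x-bs,s-x\}\,dx$. Fubini's theorem and the substitution $s=xy$ give

$$
\int_1^\infty\frac{\Delta(s)}{s^2}\,ds\ \ge\ \int_1^{1/b}\frac{\min\{1-by,\,y-1\}}{y^2}\,dy\ \int_1^\infty\Lambda''(x)\,dx .
$$

The first factor on the right is positive, so $\Lambda'$ is bounded. Then $\mathbb Ee^{sZ}\le e^{Cs}$ for all $s>0$, which forces $Z\le C$ almost surely. This contradicts the unboundedness of $Z$. ∎

### 5.3 Limits of the rescaled tail

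We now pass to subsequential limits and solve a convolution equation, a strategy also used by Jacobsen et al. (2009). We need the following theorem of Lau and Rao (1982).

> Let $\mu$ be a $\sigma$-finite measure on $[0,\infty)$ with $\mu(\{0\})<1$. Let $g\ge0$ be locally integrable on a half-line $[y_0,\infty)$ and not almost everywhere zero. Suppose that $g(y)=\int g(y+a)\,\mu(da)$ for almost every $y\ge y_0$. Then there is a real $s$ with $\int e^{-sa}\mu(da)=1$, and $e^{sy}g(y)$ agrees almost everywhere with a function that has every point of the support of $\mu$ as a period.

Write $a_j=-\log c_j$ for those $j$ with $c_j>0$.

**Lemma 3.** *Suppose that $K\in\mathcal D$ and $K\asymp\bar F$.*

*(a) Every sequence tending to infinity has a subsequence $(u_k)$ along which $\bar F(u_ke^y)/\bar F(u_k)\to g(y)$ for all $y\in\mathbb R$. The limit $g$ is positive, finite and non-increasing, with $g(0)=1$. For each geometrically decaying $w$,*

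$$
G_w(u_ke^y)/\bar F(u_k)\to\sum_jg(y-\log w_j)<\infty .
$$

*(b) Suppose also that, for some $\theta\in(0,1/m)$ and every $\varepsilon\in(0,1)$,*

$$
\limsup\frac{\bar F(u)}{G((1-\varepsilon)u)}\le\theta\le\liminf\frac{\bar F((1-\varepsilon)u)}{G(u)}. \tag{5.7}
$$

*Then $0<\rho<\infty$ and $\theta=\theta^{(\rho)}$. If the model is non-lattice, or if $\bar F/G\to\theta$, then $\bar F(zu)/\bar F(u)\to z^{-\rho}$ for all $z\in\mathbb G$.*

*Proof.* (a) We have $\bar F\in\mathcal D$, so Helly's selection theorem provides $g$. For almost every large $u$, $L(u)\le C\bar F(u)=-CuL'(u)$. Integrating this inequality gives, for large $u$ and all $y\ge0$,

$$
\bar F(ue^{y+1})\le L(ue^y)\le e^{-y/C}L(u)\le Ce^{-y/C}\bar F(u). \tag{5.8}
$$

The sums therefore converge by dominated convergence.

(b) Let $g$ be any limit from (a), and put $\Gamma(y)=\sum_jg(y+a_j)$. By (5.7), $g(y)\le\theta\Gamma(y-\eta)$ and $\theta\Gamma(y)\le g(y-\eta)$ for all $y$ and all $\eta>0$. Both functions are monotone, so outside a countable set

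$$
g(y)=\theta\sum_jg(y+a_j). \tag{5.9}
$$

Apply the Lau–Rao theorem on each half-line, with $\mu=\theta\sum_j\delta_{a_j}$, whose mass at zero is $m\theta<1$. The exponent is the unique $s\in(0,\infty)$ with $\theta^{(s)}=\theta$, so it does not depend on $g$. The almost-everywhere periods of a locally integrable function form a closed group. Hence $e^{sy}g(y)$ has every element of $\log\mathbb G$ as such a period.

In the non-lattice case, $e^{sy}g(y)$ is almost everywhere constant. Monotonicity and $g(0)=1$ then give $g(y)=e^{-sy}$ everywhere. All subsequential limits coincide, so $\bar F$ is regularly varying with index $-s$, and $\rho=s$.

In the lattice case, $g(y+h)=e^{-sh}g(y)$ almost everywhere. Monotonicity gives $e^{-s(k+1)h}\le g(kh)\le e^{-s(k-1)h}$ for each $k\ge1$. This holds for every limit $g$, so for each fixed $k$ and all large $u$,

$$
e^{-s(k+2)h}\le\bar F(ue^{kh})/\bar F(u)\le e^{-s(k-2)h}.
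$$

Iterating in $u$ and then letting $k\to\infty$ gives $\log\bar F(u)/\log u\to-s$. Again $\rho=s$.

Finally, if $\bar F/G\to\theta$, then (5.9) holds at every $y$. In the lattice case it is then also satisfied by the step function $y\mapsto g(h\lfloor y/h\rfloor)$. The Lau–Rao theorem applied to this function gives $g(kh)=e^{-skh}$ for all $k\in\mathbb Z$, as required. ∎

### 5.4 Proof of Proposition 1

By Lemma 1, $H\sim G$, and with $n$ as in (3.1),

$$
\Pr(M_n\le u)=\exp\{-\tau\bar F(u)/G(u)\}+o(1).
$$

So the process has extremal index $\theta$ if and only if $\bar F/G\to\theta$. By (5.1),

$$
\bar F(u/b)\le G(u)-m\bar F(u)\le CK(u/b). \tag{5.10}
$$

In particular $\theta\le1/m$, and there are three cases.

**Case $\theta=0$.** Since $G\asymp\bar F+L$, we have $\bar F/G\to0$ if and only if condition 1 holds. Under that condition $-uL'(u)/L(u)\to0$, so $L$ is slowly varying. A finite moment of order $s>0$ would give $L(u)=O(u^{-s})$. Hence $\rho=0$.

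**Case $0<\theta<1/m$.** If $\bar F/G\to\theta$, then $K\asymp\bar F$, and (5.10) gives $K(u)\le CK(u/b)$ for large $u$. Thus $K\in\mathcal D$, and Lemma 3 gives condition 2 with $s=\rho$ and $\theta=\theta^{(\rho)}$. Conversely, condition 2 gives $\bar F/G\to\theta^{(s)}$ by (5.2).

**Case $\theta=1/m$.** If $\bar F/G\to1/m$, then (5.10) gives condition 3. Conversely, condition 3 implies that $\rho=\infty$ and that, for large $u$,

$$
L(u)\le\log(1/b)\sum_{k\ge0}\bar F(u/b^k)\le C\bar F(u).
$$

Then $K(u/b)=o(\bar F(u))$, and (5.10) gives $\bar F/G\to1/m$. ∎

### 5.5 Proof of Proposition 2

Let $n$ be as in (3.1). Whenever $H\in\mathcal D$, Lemma 1 gives, for every $\varepsilon\in(0,1)$,

$$
\exp\{-\tau\bar F(u')/H(u)\}-o(1)\le\Pr(M_n\le u)\le\exp\{-\tau\bar F(u)/H(u)\}+o(1) \tag{5.11}
$$

and

$$
(1-o(1))\,G(u)\le H(u)\le(1+o(1))\,G(u'). \tag{5.12}
$$

Suppose first that the extremal index exists and $\theta<1$. Lemma 2 gives $H\in\mathcal D$, so $H\asymp K$. By (5.11),

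$$
\limsup\bar F(u)/H(u)\le\theta\le\liminf\bar F(u')/H(u).
$$

If $\theta=0$, then $\bar F=o(K)$. Hence $\bar F=o(L)$, and $\rho=0$ as in Section 5.4. If $\theta>0$, then $K\asymp\bar F$, and (5.12) gives (5.7). Lemma 3 now shows that $\theta=\theta^{(\rho)}$, and that $\bar F$ is regularly varying with negative index if the model is non-lattice.

Suppose next that $\theta=1$. A first exceedance at a time $t>p$ requires $X_{t-p}\le u<X_t$. This event has probability $H(u)-H_p(u)\le H(u)-H(u/\alpha_p)$. Hence

$$
\Pr(M_n>u)\le pH(u)+n\{H(u)-H(u/\alpha_p)\}.
$$

Let $u\to\infty$, divide by $\tau$, and let $\tau\to0$. We obtain $H(u/\alpha_p)/H(u)\to0$, so $\rho=\infty$. This proves (a) and the necessity in (b) and (c).

For sufficiency in (b), let $\bar F=o(L)$. Then $L$ is slowly varying, so $H\in\mathcal D$ and $\bar F(u')=o(H(u))$. By (5.11), $\theta=0$.

For sufficiency in (c), let $\bar F$ be regularly varying with index $-s<0$. By (5.2), $G$ is also regularly varying, so $H\in\mathcal D$. Letting $\varepsilon\to0$ in (5.12) and (5.11) gives $H\sim G$ and $\theta=\theta^{(s)}$. ∎

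### 5.6 Proof of Proposition 3

Assume statement 1. If $r=1$, Lemmas 1 and 2 give $L\in\mathcal D$. If $r=\infty$, then $G\le CG_\kappa$ for large $u$, by Lemma 1. Since $c_{j,\kappa}\le b$, (5.1) gives $K(u)\le CK(u/b)$, and again $L\in\mathcal D$.

Assume statement 3, and fix $\kappa$. By aperiodicity, every large integer is a sum of indices $i$ with $\alpha_i>0$. Iterating $X_t\ge\alpha_iX_{t-i}$, we find $t$ and $a\in(0,1)$ such that $\min(X_t,X_{t+\kappa})\ge aX_0$. Therefore

$$
H_\kappa(u)\ge H(u/a). \tag{5.13}
$$

Since $H\in\mathcal D$, statement 2 follows. Statement 2 clearly implies statement 1. ∎

### 5.7 Proof of Proposition 4

**Part (a), case $\rho=0$.** Inequality (5.13) uses only aperiodicity. If $\chi_\kappa<1$, it gives $\limsup H(u/a)/H(u)<1$. Then $H$ decays at least as fast as some power of $u$, which contradicts $\rho=0$.

**Part (a), case $0<\rho<\infty$.** Suppose first that $r=\infty$ or $\chi_\kappa>0$. By Lemma 1, together with Lemma 2 when $r=1$, every $\varepsilon\in(0,1)$ satisfies

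$$
G_\kappa(u)\le(\chi_\kappa+\varepsilon)\,G(u'),\qquad(\chi_\kappa-\varepsilon)\,G(u)\le G_\kappa(u')\qquad\text{for large }u. \tag{5.14}
$$

We integrate against truncated weights whose integrals diverge, a device similar to that of Foss and Korshunov (2007). Fix $\eta\in(0,\rho)$ and put

$$
\psi_A(u)=\min\{u^{\rho+\eta},Au^{\rho-\eta}\},\qquad I_A(f)=\int_0^\infty\psi_A(u)f(u)\,\frac{du}u .
$$

By the definition of $\rho$, $I_A(\bar F)$ is finite and tends to infinity as $A\to\infty$. For each $w>0$, the ratio $\psi_A(wu)/\psi_A(u)$ lies between $w^{\rho-\eta}$ and $w^{\rho+\eta}$. So does the ratio $I_A(\bar F(\cdot/w))/I_A(\bar F)$.

By (5.1), $G_\kappa(u)\le G(u)\le C\{1+\log^+(1/u)\}$. The contribution of any bounded range of $u$ to the integrals of the terms in (5.14) is therefore bounded in $A$. Integrate (5.14), divide by $I_A(\bar F)$ and let $A\to\infty$. This gives

$$
\sum_jc_{j,\kappa}^{\rho+\eta}\le\frac{\chi_\kappa+\varepsilon}{(1-\varepsilon)^{\rho+\eta}}\sum_jc_j^{\rho-\eta},\qquad
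(\chi_\kappa-\varepsilon)\sum_jc_j^{\rho+\eta}\le\frac1{(1-\varepsilon)^{\rho+\eta}}\sum_jc_{j,\kappa}^{\rho-\eta}.
$$

Letting $\varepsilon,\eta\to0$ gives $\chi_\kappa=\chi_\kappa^{(\rho)}$.

If instead $r=1$ and $\chi_\kappa=0$, Lemma 1 gives $G_\kappa(u)=o(G(u/C))$. The same integration shows that $\sum_jc_{j,\kappa}^{\rho+\eta}=0$, so $\chi_\kappa^{(\rho)}=0$ too.

**Part (a), case $\rho=\infty$.** Here $K$ decays faster than every power, so $H\notin\mathcal D$. If $r=1$, Lemma 2 gives $\chi_\kappa=0=\chi_\kappa^{(\infty)}$.

If $r=\infty$, then $G_\kappa=(\chi_\kappa+o(1))G$. Integrate against $u^{s-1}$, using

$$
\int_0^\infty u^{s-1}G_w(u)\,du=s^{-1}\,\mathbb EZ^s\sum_jw_j^s.
$$

A bounded range $u\le u_0$ contributes $O(u_0^{s-1})$. This is $o(s^{-1}\mathbb EZ^s)$ as $s\to\infty$, because $Z$ is unbounded. Hence $\chi_\kappa=\lim_{s\to\infty}\chi_\kappa^{(s)}=\chi_\kappa^{(\infty)}$.

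**Part (b).** By (5.2), $G$ is regularly varying, so $R=o(H)$. Letting $\varepsilon\to0$ in Lemma 1 and using (5.2) gives $H_\kappa/H\to\chi_\kappa^{(\rho)}$.

**Part (c).** Since $\alpha_1>0$, every $c_j$ with $j\ge0$ is positive. Thus $0<\chi_1^{(s)}<1$ for $0<s<\infty$, and sufficiency follows from (a) and (b).

For necessity, $\chi_1>0$ and Proposition 3 give $K\in\mathcal D$ and $H\asymp K$. Next, $\chi_1<1$ and $H(u/\alpha_1)\le H_1(u)$ give $\limsup H(u/\alpha_1)/H(u)<1$. By iteration, there is $A>1$ with $K(Au)\le K(u)/2$ for large $u$. Since

$$
K(u)-K(Au)\le(1+\log A)\bar F(u),
$$

we have $K\asymp\bar F$. So Lemma 3(a) applies. By (5.8) and $\bar F\in\mathcal D$, we have $0<\rho<\infty$. Part (a) then gives $\chi_\kappa=\chi_\kappa^{(\rho)}$ for all $\kappa$.

For $j\ge q$, the recursion for the responses gives

$$
c_{j+\kappa}\le\lambda^\kappa\max\{c_j,\dots,c_{j-p+1}\}\le\lambda^\kappa\alpha_1^{1-p}c_j .
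$$

There are only finitely many other $j\ge0$. Hence there is $\kappa_0$ such that $c_{j,\kappa}=c_{j+\kappa}$ for all $j\ge0$ and $\kappa\ge\kappa_0$. For these $\kappa$ we have $\chi_\kappa-\chi_{\kappa+1}=\theta^{(\rho)}c_\kappa^\rho$.

Let $g$ be a limit from Lemma 3(a). Arguing as for (5.9), inequalities (5.14) give

$$
\sum_{j\ge\kappa}g(y+a_j)=\chi_\kappa\sum_{j\ge0}g(y+a_j)\qquad\text{for almost every }y,\quad \kappa\ge\kappa_0 .
$$

Subtract consecutive equations, and put $\phi(y)=e^{\rho y}g(y)$. Then

$$
\phi(y+a_\kappa)=\sum_{j\ge0}\theta^{(\rho)}c_j^\rho\,\phi(y+a_j)\qquad\text{for almost every }y,\quad\kappa\ge\kappa_0. \tag{5.15}
$$

The right side does not depend on $\kappa$, and $a_\kappa\to\infty$. So $\phi$ is almost everywhere equal to a bounded periodic function.

Let $\omega$ be a frequency at which $\phi$ has a non-zero Fourier coefficient. By (5.15),

$$
e^{\mathrm i\omega a_\kappa}=\sum_j\theta^{(\rho)}c_j^\rho e^{\mathrm i\omega a_j}.
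$$

The weights are positive and sum to one, so all the numbers $e^{\mathrm i\omega a_j}$ coincide. One of the $a_j$ is zero, so they all equal one. The model is non-lattice, so $\omega=0$.

Therefore $\phi$ is almost everywhere constant, and monotonicity with $g(0)=1$ gives $g(y)=e^{-\rho y}$ for all $y$. Every subsequential limit is the same, so $\bar F$ is regularly varying with index $-\rho$. ∎

## 6 Discussion

Proposition 3 bears on both proposals of D'Arcy and Tawn (2024) for combining asymptotic dependence and asymptotic independence in one process. In an aperiodic model with a single largest response, no choice of unbounded innovation law or of $L_r$-norm gives $\chi_\kappa>0$ at one lag and $\chi_\kappa=0$ at another. Example 3 shows that such a mixture is possible when the largest response is tied.

For the Max-ARMA process, Proposition 1 settles the existence of the extremal index for every parameter value. For finite $r$ and $m=1$, we have identified its value whenever it exists. We have not obtained a necessary and sufficient condition for $\theta=1$ in that setting, nor one for $0<\theta<1$ in a lattice model. Ties for the largest response also need separate treatment when $r$ is finite, since the results of Rootzén (1986) and Davis and Resnick (1988) show that clustering then depends on finer features of the tail than its moment index. Finally, the proof of Lemma 2 uses positivity throughout, so ARMA processes with signed coefficients or signed innovations are not covered.

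## References

Alpuim, M. T. (1989). An extremal Markovian sequence. *Journal of Applied Probability*, 26:219–232.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Chernick, M. R. (1981). A limit theorem for the maximum of autoregressive processes with uniform marginal distributions. *The Annals of Probability*, 9:145–149.

Chernick, M. R., Hsing, T., and McCormick, W. P. (1991). Calculating the extremal index for a class of stationary sequences. *Advances in Applied Probability*, 23:835–850.

D'Arcy, E. and Tawn, J. A. (2024). Extremal properties of max-autoregressive moving average processes for modelling extreme river flows. arXiv:2403.16590.

Davis, R. A. and Mikosch, T. (2009). The extremogram: a correlogram for extreme events. *Bernoulli*, 15:977–1009.

Davis, R. A. and Resnick, S. I. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. *The Annals of Probability*, 13:179–195.

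Davis, R. A. and Resnick, S. I. (1988). Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution. *Stochastic Processes and their Applications*, 30:41–68.

Davis, R. A. and Resnick, S. I. (1989). Basic properties and prediction of max-ARMA processes. *Advances in Applied Probability*, 21:781–803.

Ferreira, M. and Ferreira, H. (2013). Extremes of multivariate ARMAX processes. *TEST*, 22:606–627.

Foss, S. and Korshunov, D. (2007). Lower limits and equivalences for convolution tails. *The Annals of Probability*, 35:366–383.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica*, 52:159–186.

Hsing, T. (1986). Extreme value theory for suprema of random variables with regularly varying tail probabilities. *Stochastic Processes and their Applications*, 22:51–57.

Jacobsen, M., Mikosch, T., Rosiński, J., and Samorodnitsky, G. (2009). Inverse problems for regular variation of linear filters, a cancellation property for σ-finite measures and identification of stable laws. *The Annals of Applied Probability*, 19:210–242.

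Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49:214–224.

Klüppelberg, C. and Lindner, A. (2005). Extreme value theory for moving average processes with light-tailed innovations. *Bernoulli*, 11:381–410.

Lau, K.-S. and Rao, C. R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. *Sankhyā, Series A*, 44:72–90.

Leadbetter, M. R., Lindgren, G., and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences. *The Annals of Probability*, 15:281–291.

Rootzén, H. (1986). Extreme value theory for moving average processes. *The Annals of Probability*, 14:612–652.
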